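\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Efficiency Thresholds for Stable Improvement Cycles and
Efficiency-adjusted Deferred Acceptance under Random Acyclic Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

This paper determines when the stable improvement cycles (SIC) mechanism and
the efficiency-adjusted deferred acceptance (EADA) mechanism are
asymptotically Pareto efficient. There are $n$ students and at most $n$
one-seat schools. A common acyclic rule generates priorities from traits that
are i.i.d.\ across students and schools and independent of preferences. We
attach to each rule a number $\pi\in[0,1]$, its permeability. Each mechanism
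is asymptotically efficient for all preference profiles if and only if
$\pi=1$. Ignoring score differences of any order larger than $1/n$ suffices.
When preferences are uniformly random and a share $\varphi\in(0,1)$ of students
must go unmatched, the mechanisms separate. The threshold for EADA is
$\varphi$, and above it all constrained efficient matchings are asymptotically
efficient. The threshold that guarantees the efficiency of SIC is exactly
$(1-\varphi)/\log(1/\varphi)$. Finally, we give a randomized polynomial-time
mechanism that is always stable. For arbitrary preferences, it is
asymptotically efficient whenever $\pi$ exceeds a congestion index, which
equals $\varphi$ in the uniform case.

\newpage

\section{Introduction}

School districts have a welfare reason to leave priorities incomplete. Every
comparison between two students is a constraint on stable matchings, and
dropping it may let students trade seats. Two mechanisms carry out such trades
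after deferred acceptance (DA): the stable improvement cycles (SIC) mechanism
of Erdil and Ergin (2008) and the efficiency-adjusted deferred acceptance
(EADA) mechanism of Kesten (2010).

Dur et al. (2019) and Kitahara and Okumura (2021, 2026) take these mechanisms
beyond weak orders, to priorities that ignore small score differences, combine
several criteria, or reflect selective consent. Under partial orders, both
mechanisms are constrained efficient. Kitahara and Okumura (2026) show that
under merely acyclic priorities SIC can stop too early and EADA can lose
stability, and they ask for a mechanism that avoids both defects.

Constrained efficiency, however, compares a matching only with other stable
matchings. It does not tell a district whether weakening its priorities
recovers the welfare that stability costs. With strict priorities this cost
persists in large markets (Ashlagi et al., 2017; Che and Tercieux, 2019), and
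Che and Tercieux remove it by accepting a vanishing fraction of priority
violations. Hamdan (2026) shows that ignoring rank differences guarantees exact
efficiency only if almost all differences are ignored, although moderate
tolerances improve ranks in his simulations. Which priority rules make the two
mechanisms efficient in a large market? Is the early stopping of SIC a feature
of small examples, or can it cost students the whole gain?

We answer these questions for one-seat schools whose priorities are generated,
independently of one another and of preferences, by an arbitrary acyclic rule
that a score refines. Suppose that a random share $x$ of the students demand a
school, and count the students who could be admitted without violating any of
their priorities. The \emph{permeability} $\pi$ of the rule is the largest
share up to which this count grows without bound. We obtain three results.

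First, SIC is asymptotically efficient for \emph{all} preference profiles if
and only if $\pi=1$, and the same holds for EADA (Theorem 1). No distribution
is imposed on preferences, and transitivity is not needed. The condition holds
if schools ignore score differences of any order larger than $1/n$, or if
priority requires the agreement of two independent criteria. It fails if
students waive $99$ percent of their claims at random. In an additive
common-value market of the kind studied by Che and Tercieux, $\pi=1$ implies
that SIC is exactly stable for the incomplete priorities and asymptotically
attains first-best utilitarian welfare.

Second, in a fixed market the mechanisms have different thresholds. Let
preferences be uniformly random, with a share $\varphi\in(0,1)$ of students
unmatched. If $\pi>\varphi$, then EADA and every constrained efficient matching
are asymptotically efficient. If $\pi<\varphi$, neither EADA nor any stable
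improvement on DA is (Theorem 2). SIC is asymptotically efficient if $\pi$
exceeds
\[
\psi=\frac{1-\varphi}{\log(1/\varphi)},
\]
and this value cannot be lowered (Theorem 3). For $\varphi=0.01$ it is about
$0.215$. At every permeability between $\varphi$ and $\psi$ there is a consent
rule under which stable Pareto improvements remove almost all of the loss of
DA, while every sequence of stable improvement cycles removes almost none.

Third, we give a randomized polynomial-time mechanism that is stable under all
acyclic priorities and reaches the lower threshold. For arbitrary preferences,
it is asymptotically efficient whenever $\pi$ exceeds a congestion index
defined by a linear program (Theorem 4).

Several tools are borrowed. The absence of large empty rectangles in random
bipartite graphs is used by Lee (2017) and Che and Tercieux (2019), and
Ortega et al. (2024) apply a related argument to a topological ordering of an
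envy graph. The behavior of DA under excess demand is due to Ashlagi et al.
(2017) and Pittel (2019). Our Lemma 7 adapts the integral formula of Knuth
(1976), as used by Pittel, and the union bound over submarkets of Ashlagi et
al. (2023). The new mechanism uses vacancy chains as in Blum et al. (1997).

\section{Model}

There is a set $I$ of $n$ students and a set $S$ of $m\leq n$ schools. Except
in Proposition 1, each school has one seat. Student $i$ has a strict preference
$P_i$ on $S\cup\{\emptyset\}$, with weak counterpart $R_i$. School $s$ has an
asymmetric and acyclic priority relation $\succ_s$ and a linear extension
$\succ_s^*$ of it. For a matching $\mu$ and a set $D\subseteq I$, write
\[
D_s(\mu)=\{i\mid sP_i\mu(i)\},\qquad
N_s(D)=\{i\in I\mid \text{no } j\in D \text{ has } j\succ_s i\}.
\]
The members of $D_s(\mu)$ \textbf{envy} $s$, and the members of $N_s(D)$ are
\textbf{eligible} at $s$ against $D$. The set $N_s(D)$ shrinks as $D$ grows.

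A matching $\mu$ is \textbf{fair} if every student assigned to a school $s$
lies in $N_s(D_s(\mu))$. It is \textbf{stable} if it is also individually
rational ($\mu(i)R_i\emptyset$ for all $i$) and non-wasteful (nobody envies a
school with a vacant seat). A stable matching is \textbf{constrained efficient}
if no stable matching Pareto dominates it for the students. Throughout, DA
means student-proposing deferred acceptance under $\succ^*$.

\subsection{Two mechanisms}

A \textbf{stable improvement cycle} of $\mu$ is a cyclic list of distinct
matched students in which each student belongs to $D_s(\mu)\cap N_s(D_s(\mu))$
for the school $s$ of the next. The \textbf{SIC mechanism} starts at DA and
moves students along such cycles, chosen arbitrarily, until none remains.

The \textbf{EADA mechanism}, in the form of Tang and Yu (2014) and Kitahara and
Okumura (2026), repeats the following round until no student remains. Run DA on
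the remaining market. Remove the schools that rejected nobody, their students,
and the unmatched students, and make these assignments final. If a removed
student $j$ envies a remaining school $s$, delete $s$ from the list of every
remaining student $i$ with $j\succ_s i$.

\begin{remark}
(Kitahara and Okumura, 2026, Lemmas 1, 3 and 6) Under acyclic priorities,
executing a stable improvement cycle preserves stability. No round of EADA
makes a student worse off than the preceding round, and the outcome is
individually rational and non-wasteful.
\end{remark}

\subsection{Priority rules}

A \textbf{priority rule} specifies, for each $n$, a probability space of
traits, a \textbf{score} that is a function of the trait and is uniform on
$[0,1]$, and a measurable function $r_n(\theta,\theta')\in[0,1]$ that vanishes
unless $\theta$ has a higher score than $\theta'$. Each pair $(i,s)$ draws an
independent trait $\theta_{is}$, with score $u_{is}$. Given the traits, each
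comparison $j\succ_s i$ is present independently with probability
$r_n(\theta_{js},\theta_{is})$. The extension $\succ_s^*$ ranks students by
score, so any tie-breaking lottery is part of the score. Priorities are
independent of preferences. We write \textbf{w.h.p.} for ``with probability
tending to one as $n\to\infty$.''

\begin{definition}
Let $D^x$ contain each student independently with probability $x$. The
\textbf{permeability} of a priority rule is
\[
\pi=\sup\left\{x\in(0,1)\ \big|\ |N_s(D^x)|\to\infty\text{ in probability}\right\},
\]
with $\pi=0$ if there is no such $x$.
\end{definition}

Call $i$ \textbf{free} at $s$ if nobody has priority over her there.

\begin{remark}
If the rule generates partial orders, then $\pi=1$ when the number of free
students at a school tends to infinity in probability, and $\pi=0$ otherwise.
\end{remark}

Indeed, free students are always eligible. If there are at most $M$ of them,
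all lie in $D^x$ with probability at least $x^M$, and then transitivity makes
everyone else ineligible.

The following examples are random versions of the three sources of
incompleteness discussed by Kitahara and Okumura (2026).

\subsubsection*{Example 1: Ignoring small differences}

Let $j\succ_s i$ if $u_{js}-u_{is}>\delta_n$. Students with score at least
$1-\delta_n$ are free, and the expected number of free students is at most
$1+n\delta_n$. Hence $\pi=1$ if $n\delta_n\to\infty$, and $\pi=0$ otherwise.

\subsubsection*{Example 2: Multiple priorities}

A trait consists of two independent uniform criteria, the first of which is the
score, and $j\succ_s i$ if $j$ is ahead on both. The free students correspond
to the records of a random permutation. Their number is asymptotic to $\log n$
in probability, so $\pi=1$.

\subsubsection*{Example 3: Consenting}

Start from the score order, and let each claim be waived independently with a
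fixed probability $\alpha<1$. Then
\[
\mathbb{E}|N_s(D^x)|=n\int_0^1(1-x(1-\alpha)v)^{n-1}dv\leq \frac{1}{x(1-\alpha)},
\]
so $\pi=0$.

Alternatively, let students keep their claims against close competitors and
waive them in favor of everyone further down. For $p\in(0,1)$, the
\textbf{window rule} with parameter $p$ sets $j\succ_s i$ if
\[
0<u_{js}-u_{is}\leq w,\qquad w=\frac{\log n}{pn}.
\]
This rule is not transitive, and its permeability is $p$ (Lemma 8).

\subsection{Asymptotic efficiency}

Order the schools from ``cheapest'' to ``most expensive.'' An
\textbf{inversion} of $\mu$ is a pair $(i,s)$ such that $i$ is matched, $i$
envies $s$, and $s$ is cheaper than $\mu(i)$. The \textbf{loss} $\Lambda(\mu)$
is the minimum number of inversions over all orderings, divided by $n^2$.

An individually rational and non-wasteful matching is Pareto efficient exactly
when it has no cycle of envy, that is, when $\Lambda(\mu)=0$. In general,
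$n\Lambda(\mu)$ is the average number of schools that a student prefers to her
own and could afford by selling her seat. A mechanism, or a class of matchings,
is \textbf{asymptotically efficient} if the largest loss among its possible
outcomes tends to zero in probability.

We also use a cardinal model. In a \textbf{common-value market}, student $i$
has utility $v_s-c_{is}$ at $s$ and utility $-1$ if unmatched. The qualities
$v_s$ are arbitrary numbers in a fixed interval $[0,V]$, and the \textbf{costs}
$c_{is}$ are independent and uniform on $(0,1)$. Put
\[
C(\mu)=\frac1n\sum_{i:\,\mu(i)\in S}c_{i\mu(i)}.
\]
The \textbf{uniform market} is the case $V=0$, where a cost is approximately a
rank divided by $m$. By Lemma 5, asymptotic efficiency in the uniform market is
equivalent to $C\to0$ in probability.

\section{Arbitrary preferences}

\begin{theorem}
For every priority rule, the following are equivalent.
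\begin{enumerate}
\item[(i)] $\pi=1$.
\item[(ii)] SIC is asymptotically efficient for every sequence of preference profiles.
\item[(iii)] EADA is asymptotically efficient for every sequence of preference profiles.
\end{enumerate}
\end{theorem}

\begin{corollary}
If $\pi=1$, then in every common-value market the average utility under EADA,
and under every SIC outcome, differs from the maximum over all matchings by an
amount that tends to zero in probability.
\end{corollary}

All proofs are in the Appendix. Examples 1 and 3 show that it matters which
comparisons are dropped. Dropping a share of order $(\log n)/n$ can suffice,
while dropping any fixed share below one at random does not.

When free students are common, a simpler version of the argument gives a finite
bound. It allows any capacities, and the remaining comparisons may be
correlated in any way.

\begin{proposition}
Fix any capacities and preferences. Mark each pair $(i,s)$ independently with
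probability $\delta\in(0,1]$. With probability at least $1-e^{-n}$, the
following holds for all acyclic priorities under which $i$ is free at $s$ for
every marked pair, and for all linear extensions: every outcome $\mu$ of SIC or
EADA satisfies
\[
n\Lambda(\mu)\leq\frac{5+3\log(\delta m+2)}{\delta}.
\]
\end{proposition}

This applies to Example 1 with $\delta=\delta_n$.

\section{Uniform preferences with excess demand}

Throughout this section, the market is uniform,
$(n-m)/n\to\varphi\in(0,1)$, and
\[
\psi=\frac{1-\varphi}{\log(1/\varphi)}\in(\varphi,1).
\]
At DA a typical school is envied by a share $\psi$ of the students, and
$C(\mathrm{DA})\to\psi-\varphi$ in probability (Pittel, 2019; see Lemmas 4 and
7). At an efficient matching, the share is close to $\varphi$, the share of
unmatched students.

\begin{theorem}
In this market, the following hold for every priority rule.
\begin{enumerate}
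\item[(a)] If $\pi>\varphi$, then EADA and the class of all constrained
efficient matchings are asymptotically efficient.
\item[(b)] If $\pi<\varphi$, there is $\gamma>0$ such that, for infinitely many
$n$ and with probability at least $\gamma$, the EADA outcome and all stable
matchings that weakly Pareto dominate DA have $C\geq\gamma$.
\end{enumerate}
\end{theorem}

Thus, for $\pi\neq\varphi$, EADA is asymptotically efficient exactly when some
stable improvement on DA is. Its freedom to violate priorities does not move
the threshold. SIC behaves differently.

\begin{theorem}
In the same market, the following hold.
\begin{enumerate}
\item[(a)] SIC is asymptotically efficient under every rule with $\pi>\psi$.
\item[(b)] Under the window rule with $p<\psi$, $C(\mu)\to\psi-\varphi$ in
probability, uniformly over all SIC outcomes $\mu$. If $p<\varphi$, this holds
uniformly over all stable matchings.
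\end{enumerate}
\end{theorem}

For $\varphi<p<\psi$, the two theorems show that under-improvement is as large
as it can be. W.h.p., every SIC outcome has almost the cost of DA and is Pareto
dominated by a stable matching whose cost is almost zero. The reason is that
SIC tests eligibility against everyone who envies a school at present. In a
large simultaneous exchange, almost all of the envy of matched students
disappears. By Remark 2, this gap cannot arise under partial orders.

\section{Guarantee mechanism}

EADA reaches the lower threshold but need not be stable, and SIC is stable but
need not reach it. We obtain both properties by replacing the starting point of
SIC with a stable matching that has little envy. Preferences are again
arbitrary.

Fix an integer $t\geq2$. A \textbf{$t$-target} is a matrix $f=(f_{is})$ with
$0\leq f_{is}\leq t/n$, all row and column sums at most one, and $f_{is}=0$
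unless $sP_i\emptyset$. Row $i$ is a lottery, whose remaining probability goes
to $\emptyset$. Let $d_s(f)$ be the expected share of students who prefer $s$
to the outcome of their lottery. The minimum of $\max_s d_s(f)$ over
$t$-targets, denoted $\kappa_n(t)$, is the value of a linear program. The
\textbf{congestion} of a sequence of preference profiles is
\[
\kappa=\lim_{t\to\infty}\limsup_{n\to\infty}\kappa_n(t).
\]
The \textbf{guarantee mechanism} with target $f$ is the following.

\begin{description}
\item[Step 1] Each student $i$ independently draws a guarantee $g_i$, equal to
$s$ with probability $(1-1/t)f_{is}$ and to $\emptyset$ with the remaining
probability. Write $D_s(g)=\{j\mid sP_jg_j\}$.

\item[Step 2] Join each student $i$ with $g_i\neq\emptyset$ to every school $s$
such that $sR_ig_i$ and $i\in N_s(D_s(g))$. If this graph has a matching that
covers these students, take it and go on. Otherwise, find a set of them with
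fewer neighbors than members, \emph{release} them by resetting their guarantees
to $\emptyset$, and repeat this step.

\item[Step 3] While a vacant school $s$ is envied, move to it the student who
is highest under $\succ_s^*$ among those who envy it.

\item[Step 4] Execute stable improvement cycles until none remains.
\end{description}

\begin{theorem}
The guarantee mechanism runs in polynomial time and returns a stable matching
for all preferences and acyclic priorities. Fix a priority rule, a sequence of
preference profiles, and $t$-targets $f^n$ that do not depend on the realized
priorities. If
\[
\limsup_{n\to\infty}\max_s d_s(f^n)+\frac1t<\pi,
\]
then the mechanism is asymptotically efficient, and the share of students who
end up below their Step 1 guarantee tends to zero in probability. In
particular, if $\kappa<\pi$, this holds for the minimizing targets and every
sufficiently large $t$.
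\end{theorem}

In the market of Section 4, $\kappa=\varphi$ almost surely. Every target has
$d_s\geq1-m/n$. Conversely, put $f_{is}=(t-1)/n$ if $c_{is}<1/t$ and $f_{is}=0$
otherwise. By Hoeffding's inequality and the Borel--Cantelli lemma, this is
eventually a $t$-target with $\max_sd_s\leq\varphi+2/t+o(1)$. Thus the
mechanism has the same threshold as EADA there. By Theorem 3(b), no stable
mechanism is asymptotically efficient there under a window rule with
$\pi<\kappa$, so the bound in Theorem 4 cannot be lowered in general.

\section*{Concluding Remarks}

Permeability measures how much envy a priority rule can bear before it leaves a
school with only a few admissible students. The mechanisms differ in whose envy
they take into account. SIC counts everyone who envies a school at present.
EADA counts the students whose assignments are already final. The guarantee
mechanism counts those who may still envy the school once the guarantees are
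honored.

The results assume truthful reports and, apart from Proposition 1, one-seat
schools with independent priorities. Theorems 2 and 3 leave open the boundary
cases $\pi=\varphi$ and $\pi=\psi$. The guarantee mechanism need not Pareto
dominate DA. It answers the question of Kitahara and Okumura (2026) only
asymptotically and when $\kappa<\pi$; we do not claim that its outcome is
exactly constrained efficient.

\section*{References}

\begin{description}
\item Ashlagi, I., Braverman, M., Zhao, G. 2023. Welfare distribution in
two-sided random matching markets. arXiv:2302.08599.

\item Ashlagi, I., Kanoria, Y., Leshno, J.D. 2017. Unbalanced random matching
markets: The stark effect of competition. Journal of Political Economy 125(1),
69--98.

\item Blum, Y., Roth, A.E., Rothblum, U.G. 1997. Vacancy chains and
equilibration in senior-level labor markets. Journal of Economic Theory 76(2),
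362--411.

\item Che, Y.-K., Tercieux, O. 2019. Efficiency and stability in large matching
markets. Journal of Political Economy 127(5), 2301--2342.

\item Dur, U., Gitmez, A., Y\i lmaz, \"{O}. 2019. School choice under partial
fairness. Theoretical Economics 14(4), 1309--1346.

\item Erdil, A., Ergin, H. 2008. What's the matter with tie-breaking? Improving
efficiency in school choice. American Economic Review 98(3), 669--689.

\item Hamdan, A. 2026. Very justified envy. arXiv:2609.07682.

\item Kesten, O. 2010. School choice with consent. Quarterly Journal of
Economics 125(3), 1297--1348.

\item Kitahara, M., Okumura, Y. 2021. Improving efficiency in school choice
under partial priorities. International Journal of Game Theory 50, 971--987.

\item Kitahara, M., Okumura, Y. 2026. Stable improvement cycle mechanism versus
efficiency-adjusted deferred acceptance mechanism beyond weak priority orders.
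arXiv:2609.12543.

\item Knuth, D.E. 1976. Mariages stables. Presses de l'Universit\'{e} de
Montr\'{e}al.

\item Lee, S. 2017. Incentive compatibility of large centralized matching
markets. Review of Economic Studies 84(1), 444--463.

\item McVitie, D.G., Wilson, L.B. 1970. Stable marriage assignment for unequal
sets. BIT 10, 295--309.

\item Ortega, J., Ziegler, G., Arribillaga, R.P., Zhao, G. 2024. The large and
likely inefficiency of stable matching mechanisms. arXiv:2407.19831.

\item Pittel, B. 2019. On likely solutions of the stable matching problem with
unequal numbers of men and women. Mathematics of Operations Research 44(1),
122--146.

\item Tang, Q., Yu, J. 2014. A new perspective on Kesten's school choice with
consent idea. Journal of Economic Theory 154, 543--561.
\end{description}

\section*{Appendix}

Lemmas 1--3 concern arbitrary preferences, Lemmas 4--7 concern random costs,
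and Lemma 8 concerns the window rule. Theorem 1 is proved after Theorems 2 and
3 because its converse uses Theorem 2. In asymptotic arguments, $n$ is taken
sufficiently large.

Say that $D$ \textbf{blocks} $F$ at $s$ if $F\cap N_s(D)=\emptyset$. Blocking
is preserved when $D$ grows or $F$ shrinks. A \textbf{pattern} is a list
$(D_s,F_s)_{s\in S}$ of pairs of subsets of $I$.

\begin{lemma}
Let capacities be arbitrary. If $\mu$ is a stable matching without a stable
improvement cycle, or the EADA outcome, then the schools can be ordered so that
for every inversion $(i,s)$ some $j\in D_s(\mu)$ has $j\succ_s i$. For EADA,
$j$ can be chosen to be unmatched or to hold a school cheaper than $s$.
\end{lemma}

\textbf{Proof.} In the first case, draw an arc from $s'$ to $s$ if some student
at $s'$ belongs to $D_s(\mu)\cap N_s(D_s(\mu))$. A directed cycle would give a
stable improvement cycle. So we can order the schools with every arc pointing
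to a more expensive school. Then the student of an inversion is not eligible.

For EADA we follow a step in the proof of Theorem 2 of Kitahara and Okumura
(2026). Every school is eventually removed, because a school that rejects
someone retains a student. Order the schools by their rounds of removal,
earliest first. Let $(i,s)$ be an inversion. Student $i$ is present in the
round in which $s$ is removed, and by Remark 1 she prefers $s$ to her
assignment in that round. Since $s$ rejects nobody in that round, it was
deleted from her list earlier. The student $j$ who caused the deletion envies
$s$, has $j\succ_s i$, and was removed before $s$. \textbf{Q.E.D.}

\begin{lemma}
Fix $0<x<\pi$, $\varepsilon>0$ and $K\geq1$. Given a deterministic family of at
most $K^n$ patterns, w.h.p.\ each of them satisfies
$\sum_s|F_s|\leq\varepsilon n^2$, where the sum is over the schools at which
$|D_s|\leq xn$ and $D_s$ blocks $F_s$. The convergence is uniform over such
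families.
\end{lemma}

\textbf{Proof.} Let $\eta_n$ be the largest probability that $D$ blocks $F$ at
a given school, over all $|D|\leq xn$ and $|F|\geq\varepsilon n/2$. We first
show $\eta_n\to0$.

Choose $x'\in(x,\pi)$ and $a=\min\{\varepsilon,x'-x\}/2$. Shrinking $F$ and
then adding it to $D$, we may assume $|F|=\lfloor an\rfloor$, $F\subseteq D$
and $|D|\leq(x+a)n$. Draw sets $F'\subseteq D'$ by putting each student
independently in $F'$ with probability $a/2$ and in $D'\setminus F'$ with
probability $x'-a/2$. W.h.p., $|F'|\leq|F|$ and $|D'|\geq|D|$. In that case a
relabeling of the students gives $F'\subseteq F\subseteq D\subseteq D'$. Since
the law of $\succ_s$ is invariant under relabeling,
\[
\eta_n\leq\Pr(D'\text{ blocks }F')+o(1).
\]
Now fix the priorities and reveal the memberships in $F'$ and $D'$ in
decreasing order of score. Whether a student is eligible against $D'$ is known
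before her own membership is revealed. Hence, for every $M$,
\[
\Pr(D'\text{ blocks }F')\leq\Pr(|N_s(D')|<M)+(1-a/2)^M.
\]
The first term tends to zero because $x'<\pi$. Thus $\eta_n\to0$.

If a pattern violates the conclusion, at least $\varepsilon n/2$ schools in the
sum have $|F_s|\geq\varepsilon n/2$. Schools are independent, so the
probability that some pattern does so is at most
$K^n2^m\eta_n^{\varepsilon n/2}\to0$. \textbf{Q.E.D.}
\bigskip

There are too many matchings to apply Lemma 2 to each of them, so we round. Let
$b$ and $L$ be positive integers with $bL\geq m$, and take a matching $\mu$ and
an ordering of the schools. Cut the ordering into at most $L$ consecutive
groups of at most $b$ schools. If $i$ envies $k_i$ schools, put
$a_i=\lfloor k_i/b\rfloor$. The \textbf{rounded pattern} is defined as follows.
\begin{itemize}
\item $i\in D_s$ if $s$ is among her $b(a_i+1)$ best schools.
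\item $i\in F_s$ if $i$ is matched, $s$ is among her $ba_i$ best schools, and
$s$ is in a cheaper group than $\mu(i)$.
\end{itemize}
The pattern is determined by the numbers $a_i$, the group of each student's
assignment, and the group of each school. So, for fixed preferences, there are
at most $(L+1)^{3n}$ rounded patterns. Every pair $(i,s)$ with $i\in F_s$ is an
inversion, and there are at most $2bn$ other inversions. Moreover,
$D_s(\mu)\subseteq D_s$ and $\sum_s|D_s\setminus D_s(\mu)|\leq bn$. For a
matching and ordering as in Lemma 1, $D_s$ blocks $F_s$ at every school.

\begin{lemma}
Fix a sequence of preference profiles, $0<x<\pi$ and $\varepsilon>0$. W.h.p.,
every matching $\mu$ covered by Lemma 1 satisfies
\[
\Lambda(\mu)\leq\varepsilon+\frac1n\left|\{s\mid |D_s(\mu)|>xn\}\right|.
\]
\end{lemma}

\textbf{Proof.} Take $x'\in(x,\pi)$, a constant $L$, and $b=\lceil n/L\rceil$.
Consider the rounded pattern for the ordering of Lemma 1. At most $b/(x'-x)$
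schools have both $|D_s(\mu)|\leq xn$ and $|D_s|>x'n$. By Lemma 2, w.h.p.\ the
sum of $|F_s|$ over the schools with $|D_s|\leq x'n$ is at most
$\varepsilon n^2/2$, for all such patterns at once. Therefore the number of
inversions at schools with $|D_s(\mu)|\leq xn$ is at most
\[
\frac{\varepsilon n^2}{2}+2bn+\frac{bn}{x'-x},
\]
which is below $\varepsilon n^2$ if $L$ is large. Each other school has at most
$n$ inversions. \textbf{Q.E.D.}

\subparagraph*{Proof of Proposition 1}

Take $b=\lceil1/\delta\rceil$ and $L=\lceil m/b\rceil\leq\delta m+1$. For an
outcome of either mechanism, ordered as in Lemma 1, the set
$\{(i,s)\mid i\in F_s\}$ of its rounded pattern contains no marked pair. A
fixed set of at least $T$ pairs contains no marked pair with probability at
most $e^{-\delta T}$. Put $T=n(1+3\log(L+1))/\delta$. By a union bound, with
probability at least $1-e^{-n}$ every rounded pattern without a marked pair has
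fewer than $T$ pairs. The number of inversions is then at most
$T+2bn\leq T+4n/\delta$. \textbf{Q.E.D.}
\bigskip

We turn to random costs. For $y\in[0,1]^I$, let
\[
\|y\|=\sum_iy_i,\qquad Q_s(y)=\{i\mid c_{is}<y_i\}.
\]
Define $y(\mu)$ by $y_i(\mu)=c_{i\mu(i)}$ if $i$ is matched and $y_i(\mu)=1$
otherwise. In the uniform market, $D_s(\mu)=Q_s(y(\mu))$. All schools are
acceptable, so a non-wasteful matching fills every school, and then
\begin{equation}
\|y(\mu)\|=n-m+nC(\mu).\label{norm}
\end{equation}
An \textbf{$L$-grid vector} is a vector in $\{0,1/L,\ldots,1\}^I$.

\begin{lemma}
Fix $\varepsilon>0$. W.h.p., for every $y\in[0,1]^I$, all but at most
$\varepsilon n$ schools satisfy $\big||Q_s(y)|-\|y\|\big|\leq\varepsilon n$.
\end{lemma}

\textbf{Proof.} Take $L\geq2/\varepsilon$. For a fixed $L$-grid vector and a
fixed school, Hoeffding's inequality bounds the probability of a deviation
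above $\varepsilon n/2$ by $2e^{-\varepsilon^2n/2}$. The probability that some
grid vector has such a deviation at $\varepsilon n/2$ or more schools is
therefore at most
\[
(L+1)^n2^m\left(2e^{-\varepsilon^2n/2}\right)^{\varepsilon n/2}\to0.
\]
Any $y$ lies between two grid vectors whose sums are within $\varepsilon n/2$
of $\|y\|$. \textbf{Q.E.D.}

\begin{lemma}
In a common-value market, for every $\varepsilon>0$ there is $\eta>0$ such that
w.h.p.\ every matching with $C(\mu)\geq\varepsilon$ has
$\Lambda(\mu)\geq\eta$. In the uniform market, w.h.p.\ every matching also has
$\Lambda(\mu)\leq C(\mu)+2\varepsilon$.
\end{lemma}

\textbf{Proof.} Divide the schools into a constant number $K$ of bands, within
each of which qualities differ by at most $\varepsilon/2$. Put
$a=\varepsilon/(8K)$, and let $z_i=\max\{c_{i\mu(i)}-\varepsilon/2,0\}$ for
matched students. If $C(\mu)\geq\varepsilon$, the $z_i$ of the students in some
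band sum to at least $4an$. That band has at least $4an$ schools. Given any
ordering, let $B$ consist of its $\lceil an\rceil$ cheapest schools. Set
$z_i=0$ unless $i$ holds a school of the band outside $B$. Then
$\|z\|\geq2an$, and $(i,s)$ is an inversion whenever $s\in B$ and
$i\in Q_s(z)$. By Lemma 4, at least $an/2$ schools in $B$ have
$|Q_s(z)|\geq an$. Hence $\Lambda(\mu)\geq a^2/2$.

For the second claim, let $z_i=c_{i\mu(i)}$ for matched students and $z_i=0$
otherwise. There are at most $\sum_s|Q_s(z)|$ inversions, and Lemma 4 bounds
this sum by $(C(\mu)+2\varepsilon)n^2$. \textbf{Q.E.D.}

\begin{lemma}
Fix $0<x<\pi$ and $\varepsilon>0$. W.h.p., for all $y,z\in[0,1]^I$ with
$\|y\|\leq xn$ and $\|z\|\geq\varepsilon n$, there are fewer than
$\varepsilon n$ schools $s$ at which $Q_s(y)$ blocks $Q_s(z)$.
\end{lemma}

\textbf{Proof.} Choose $L\geq4/\varepsilon$ with $x+2/L<\pi$. Round $y$ up and
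$z$ down to $L$-grid vectors $y'$ and $z'$, which preserves blocking. By Lemma
4, all but $\varepsilon n/2$ schools have $|Q_s(y')|\leq(x+2/L)n$ and
$|Q_s(z')|\geq\varepsilon n/2$. So blocking at $\varepsilon n$ schools would
make the sum in Lemma 2 at least $\varepsilon^2n^2/4$ for the pattern
$(Q_s(y'),Q_s(z'))_s$. Conditional on the costs, there are at most
$(L+1)^{2n}$ such patterns, and Lemma 2 excludes this w.h.p. \textbf{Q.E.D.}
\bigskip

Say that $\mu$ \textbf{violates the scores} at $s$ if some member of $D_s(\mu)$
has a higher score than the student assigned to $s$.

\begin{lemma}
In the market of Section 4, for every $\varepsilon>0$ there is $\tau>0$ with
the following property. W.h.p., every matching $\mu$ that fills all schools and
violates the scores at no more than $\tau n$ of them satisfies
$\big|\|y(\mu)\|-\psi n\big|\leq\varepsilon n$.
\end{lemma}

\textbf{Proof.} Put $\ell=n-m$. Fix a submarket obtained by deleting at most
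$\tau n$ schools and equally many students. It has $n'$ students and
$m'=n'-\ell$ schools. Fix a matching that fills its schools, and condition on
the vector $y$ of this matching. A student $j$ envies each school other than
her own independently with probability $y_j$. So the scores are not violated at
the school of student $i$ with probability
\[
\int_0^1\prod_{j\neq i}(1-vy_j)\,dv\leq\int_0^1e^{-v(\|y\|-1)}dv\leq\frac1{\|y\|-1},
\]
and these events are independent across schools.

For an integer $k\in[\ell,n']$, put $\sigma=m'/(k-1)$. Since $\|y\|-\ell$ is a
sum of $m'$ independent uniform variables, Markov's inequality gives
\[
\Pr(\|y\|<k+1)\leq e^{\sigma(k+1-\ell)}\left(\frac{1-e^{-\sigma}}{\sigma}\right)^{m'}.
\]
There are $n'!/\ell!$ matchings that fill the schools. Thus the expected number
of them with no violation and with $k\leq\|y\|<k+1$ is at most
\[
\frac{n'!}{\ell!}\,\frac{e^{\sigma(k+1-\ell)}}{(k-1)^{m'}}
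\left(\frac{1-e^{-\sigma}}{\sigma}\right)^{m'}
=\frac{m'!\,e^{m'}}{(m')^{m'}}\,e^{2\sigma}\cdot
\binom{n'}{\ell}e^{-\sigma\ell}(1-e^{-\sigma})^{m'}.
\]
The factor before the dot is $O(\sqrt n)$, because $\sigma$ is bounded. The
factor after it is a binomial probability, which is at most
$\exp(-2n'(e^{-\sigma}-\ell/n')^2)$ by Hoeffding's inequality.

The function $a\mapsto e^{-(1-\varphi)/a}$ is strictly increasing and equals
$\varphi$ at $a=\psi$. Hence there is $\rho>0$, depending only on $\varepsilon$
and $\varphi$, such that $|e^{-\sigma}-\ell/n'|\geq\rho$ whenever
$|k-\psi n|\geq\varepsilon n/2$, provided $\tau$ is small and $n$ is large. For
these $k$ the expectation is $O(\sqrt n)e^{-\rho^2n}$. There are at most $n$
values of $k$ and $\exp(O(\tau\log(1/\tau))n)$ submarkets. So, for small
$\tau<\varepsilon/4$, w.h.p.\ no submarket has such a matching for any of these
$k$.

Given $\mu$ as in the statement, delete the schools with violations and their
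students. What remains has no violation, and $\|y\|$ falls by at most $\tau n$.
Therefore
$\big|\|y(\mu)\|-\psi n\big|\leq\varepsilon n/2+1+\tau n\leq\varepsilon n$.
\textbf{Q.E.D.}

\begin{lemma}
The window rule with parameter $p$ has permeability $p$.
\end{lemma}

\textbf{Proof.} If $x>p$, then
\[
\mathbb{E}|N_s(D^x)|\leq n\int_0^w(1-xv)^{n-1}dv+n(1-xw)^{n-1}\leq\frac1x+o(1).
\]
If $x<p$, let $Z$ count the eligible students with score at most $1-w$, and put
$b=(1-xw)^{n-2}=n^{-x/p+o(1)}$. Then $\mathbb{E}Z=(1+o(1))nb\to\infty$. Two
students whose scores differ by more than $w$ have disjoint windows above them,
so both are counted with probability at most $(1-2xw)^{n-2}\leq b^2$. Hence
$\mathbb{E}Z(Z-1)\leq n^2(b^2+2wb)$. Since $w/b\to0$, Chebyshev's inequality
gives $Z\to\infty$ in probability. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 2(a)}

Fix $\varepsilon>0$ with $\varphi+4\varepsilon<\pi$.

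First, let $\mu$ be the EADA outcome, with the ordering of Lemma 1, and suppose
$C(\mu)\geq3\varepsilon$. Let $B$ be the shortest segment of cheapest schools
whose students have total cost at least $\varepsilon n$. Then
$|B|\geq\varepsilon n$, and this total cost is at most $\varepsilon n+1$. Put
$z_i=c_{i\mu(i)}$ if $i$ holds a school outside $B$ and $z_i=0$ otherwise, and
put $y=y(\mu)-z$. Then $\|z\|\geq\varepsilon n$ and
$\|y\|\leq(\varphi+2\varepsilon)n$. If $s\in B$ and $i\in Q_s(z)$, then $(i,s)$
is an inversion. The student $j$ given by Lemma 1 is unmatched or holds a
school in $B$, so $j\in Q_s(y)$. Thus $Q_s(y)$ blocks $Q_s(z)$ at every
$s\in B$, which Lemma 6 excludes w.h.p.

Next, we show that w.h.p.\ every stable matching $\mu$ with
$C(\mu)\geq9\varepsilon$ is Pareto dominated by a stable matching. Let $M_0$ be
the set of matched students with cost at least $\varepsilon$, so that
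$|M_0|\geq8\varepsilon n$. For $M\subseteq M_0$, put $y_i^M=1$ if $i$ is
unmatched or lies in $M_0\setminus M$, and $y_i^M=\varepsilon$ otherwise. Let
$G(M)$ join $i\in M$ to $s\in\mu(M)$ if
\[
c_{is}<\varepsilon\quad\text{and}\quad i\in N_s(Q_s(y^M)).
\]
Suppose that $M\neq\emptyset$ and $G(M)$ has a perfect matching. Reassigning
$M$ along it gives a Pareto improvement $\nu$ with $y(\nu)\leq y^M$. The
students who move are eligible by the definition of $G(M)$. The others remain
eligible because envy only shrinks. Hence $\nu$ is stable.

To find such an $M$, start from $M=M_0$. If $G(M)$ has no perfect matching,
Hall's theorem gives nonempty sets $A\subseteq M$ and $B\subseteq\mu(M)$ with
no edge between them and $|A|+|B|=|M|+1$. If $|A|\leq|B|$, delete $A$ from $M$
(type 1). Otherwise, delete the students who hold $B$ (type 2). Then repeat. It
suffices to show that the process stops before $2\varepsilon n$ students are
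deleted.

Suppose not, and consider the steps up to and including the one at which the
deletions reach $2\varepsilon n$. Let $M^*$ be the set at the start of that
last step, so $|M^*|>6\varepsilon n$. One of the two types accounts for at
least $\varepsilon n$ deletions.

If it is type 1, let $A^*$ be the union of the sets $A$ at these type 1 steps,
and let $B^*$ be the intersection of $\mu(M^*)$ with the corresponding sets
$B$. Each step excludes at most $|\mu(M)\setminus B|=|A|-1$ schools from
$\mu(M^*)$. The steps before the last exclude fewer than $2\varepsilon n$ in
total, and the last excludes at most $|M^*|/2$. Thus
$|B^*|\geq\varepsilon n$. If it is type 2, let $B^*$ be the union of the sets
$B$ at the type 2 steps, and let $A^*$ be the intersection of $M^*$ with the
corresponding sets $A$. The same count gives $|A^*|\geq\varepsilon n$.

In both cases $|A^*|,|B^*|\geq\varepsilon n$, and every pair in
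$A^*\times B^*$ was a non-edge at a step with $y^M\leq y^{M^*}$. Let $z$ equal
$\varepsilon$ on $A^*$ and zero elsewhere. Then $Q_s(y^{M^*})$ blocks $Q_s(z)$
at every $s\in B^*$. But $\|y^{M^*}\|\leq(\varphi+4\varepsilon)n$ and
$\|z\|\geq\varepsilon^2n$. Lemma 6, applied with $\varepsilon^2$, excludes this
w.h.p., simultaneously for all $\mu$. Since $\varepsilon$ can be arbitrarily
small, Lemma 5 completes the proof. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 2(b)}

Choose $\pi<x<x'<\varphi$. Since $|N_s(D^x)|$ does not tend to infinity in
probability, there are $M$ and $a>0$ with $\Pr(|N_s(D^x)|\leq M)\geq2a$ for
infinitely many $n$. We consider only these $n$. By monotonicity and symmetry,
$\Pr(|N_s(D)|\leq M)\geq a$ for every fixed $D$ of size $\lceil x'n\rceil$.

Fix a school $s$, and let $U$ be the set of students left unmatched by DA in
the market without $s$. It has $n-m+1$ members and is independent of the
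priorities and costs at $s$. Condition on $U$, and split it into a set $D$ of
size $\lceil x'n\rceil$ and a set $E$. Then $|E|\geq a'n$, where
$a'=(\varphi-x')/2$. Call $s$ \emph{bad} if
\begin{enumerate}
\item[(1)] at most $M$ students outside $E$ are eligible against $D$;
\item[(2)] the student $i^*$ with the highest score at $s$ lies in $E$; and
\item[(3)] $i^*$ and the students in (1) all have cost at least $1/2$ at $s$.
\end{enumerate}
With probability at least $a/2$, (1) holds and no student outside $E$ has a
score above $1-a/(2n)$. This event involves only students outside $E$.
Independently, some member of $E$ has such a score with probability at least
$1-e^{-aa'/2}$. Given the priorities and (1), condition (3) has probability at
least $2^{-(M+1)}$. So each school is bad with probability at least a constant
$\beta>0$. Consequently, with probability at least $\beta/2$, at least
$\beta m/2$ schools are bad.

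Suppose that $s$ is bad. Assigning $i^*$ to $s$ extends the DA outcome of the
smaller market to a matching that is stable for $\succ^*$. Under linear
priorities all stable matchings leave the same students unmatched (McVitie and
Wilson, 1970). Hence DA leaves exactly $U\setminus\{i^*\}$ unmatched, and so
does every matching that weakly Pareto dominates it. If such a matching is
stable, the student at $s$ is eligible against $D$. The same holds for EADA:
every school rejects the members of $D$ in the first round and therefore
remains, and these students are then removed. In either case, the student at
$s$ is $i^*$ or one of the students in (1), and her cost is at least $1/2$.
Thus $C\geq\beta m/(4n)$ with probability at least $\beta/2$. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 3}

(a) Fix $\varepsilon>0$ with $\psi+\varepsilon<\pi$. By Lemma 7, w.h.p.\ every
SIC outcome $\mu$ has
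$\|y(\mu)\|\leq\|y(\mathrm{DA})\|\leq(\psi+\varepsilon)n$. If
$C(\mu)\geq3\varepsilon$, define $B$ and $z$ as in the first part of the proof
of Theorem 2(a). By Lemma 1, $Q_s(y(\mu))$ blocks $Q_s(z)$ at every $s\in B$.
Lemma 6 excludes this w.h.p.

(b) Call $D$ \emph{dense} at $s$ if the scores of its members cut $[0,1]$ into
pieces that are all shorter than $w$. In that case, anyone outscored by a
member of $D$ is within $w$ of the next member above her. Hence no student in
$N_s(D)$ is outscored by a member of $D$.

Fix $p<x<x'<\psi$ and $0<\varepsilon<\psi-x'$, and take $\tau$ from Lemma 7. A
fixed set $D$ with $|D|\geq xn$ fails to be dense with probability at most
\[
(|D|+1)(1-w)^{|D|}\leq(n+1)n^{-x/p}=:\eta_n\to0.
\]
We claim that w.h.p., for every $y$ with $\|y\|\geq x'n$, the set $Q_s(y)$ is
dense at all but $\tau n$ schools. Round $y$ down to an $L$-grid vector $y'$,
with $L>2/(x'-x)$. By Lemma 4, $|Q_s(y')|\geq xn$ at all but $\tau n/2$
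schools. Conditional on the costs, the probability that for some grid vector
density fails at $\tau n/2$ of these schools is at most
$(L+1)^n2^m\eta_n^{\tau n/2}\to0$. This proves the claim.

Let $\mu^1=\mathrm{DA},\mu^2,\ldots$ be any run of SIC. We show by induction
that $\big|\|y(\mu^k)\|-\psi n\big|\leq\varepsilon n$. For $k=1$ this is Lemma
7. If it holds for $k$, then $D_s(\mu^k)$ is dense at all but $\tau n$ schools.
The student at $s$ under $\mu^{k+1}$ lies in $N_s(D_s(\mu^k))$, by stability if
she did not move and by the definition of a cycle if she did. Also
$D_s(\mu^{k+1})\subseteq D_s(\mu^k)$. So $\mu^{k+1}$ violates the scores at no
more than $\tau n$ schools, and Lemma 7 completes the induction. By
(\ref{norm}), $C\to\psi-\varphi$ uniformly over SIC outcomes.

If $p<\varphi$, choose $x'<\varphi$. Every stable matching has
$\|y(\mu)\|\geq n-m\geq x'n$. By the claim it violates the scores at no more
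than $\tau n$ schools, and Lemma 7 applies directly. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 1}

Suppose $\pi=1$, and fix $\beta\in(0,1)$. We show that, for some $x<1$,
w.h.p.\ at most $\beta n$ schools are envied by more than $xn$ students at DA.

Let $k_{is}$ be the number of schools that $i$ weakly prefers to $s$. Let $H_s$
count the students $i$ who have the highest score at none of those $k_{is}$
schools. Every student who envies $s$ at DA is counted. The top scorers of the
schools are independent and uniform, so
$\mathbb{E}H_s=\sum_i(1-1/n)^{k_{is}}$. Changing one top scorer changes $H_s$
by at most one. By the bounded differences inequality, w.h.p.\
$H_s\leq\mathbb{E}H_s+n^{2/3}$ for all $s$.

For each $i$, the numbers $k_{is}$ are distinct. So the average of
$\mathbb{E}H_s$ over any $k=\lceil\beta n\rceil$ schools is at most
\[
\frac nk\sum_{j=1}^ke^{-j/n}\leq n\,\frac{1-e^{-\beta}}{\beta}.
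\]
Hence fewer than $k$ schools have $\mathbb{E}H_s$ above this value, and any $x$
strictly between $(1-e^{-\beta})/\beta$ and $1$ works.

Both mechanisms weakly Pareto dominate DA, so their envy sets are no larger.
Lemma 3 now gives $\Lambda\leq2\beta$ w.h.p.\ for all their outcomes. This
proves (ii) and (iii).

Conversely, suppose $\pi<1$, and take a uniform market with
$\varphi\in(\pi,1)$. By Theorem 2(b) and Lemma 5, there are $\gamma,\eta>0$
such that, for infinitely many $n$, with probability at least $\gamma/2$ all
outcomes of both mechanisms have $\Lambda\geq\eta$. Preferences are independent
of priorities, so for each such $n$ the same bound holds at some fixed
preference profile. Thus (ii) and (iii) both fail. \textbf{Q.E.D.}

\subparagraph*{Proof of Corollary 1}

Applying Theorem 1 to a worst profile for each $n$ shows that its convergence
is uniform over profiles. It therefore holds for random preferences, and Lemma
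5 gives $C\to0$ in probability for all outcomes. Each outcome fills every
school, so its total utility is $\sum_sv_s-(n-m)-nC$. No matching has total
utility above $\sum_sv_s-(n-m)$. \textbf{Q.E.D.}

\subparagraph*{Proof of Theorem 4}

Step 2 is repeated at most $n+1$ times, and each repetition is a bipartite
matching computation. In the matching it produces, everyone does at least as
well as her current guarantee. So the students who envy $s$ lie in $D_s(g)$,
and the matching is fair and individually rational. Step 3 preserves these
properties and ends at a non-wasteful matching. Step 4 preserves stability by
Remark 1. Each move in Steps 3 and 4 benefits a student and harms none, so
there are at most $nm$ moves. This proves the first assertion.

Choose $x$ with $\limsup_n\max_sd_s(f^n)+1/t<x<\pi$, and fix
$0<\varepsilon<\pi-x$. Write $f=f^n$, and let $g^0$ denote the Step 1
guarantees. By Hoeffding's inequality, w.h.p.\ $|D_s(g^0)|\leq xn$ for all $s$.
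We show that w.h.p.\ fewer than $\varepsilon n$ students are released.

Generate $g_i^0$ as follows. Starting from $0$, lay out consecutive intervals
$J_{is}$ of length $(1-1/t)f_{is}$, from the best school of $i$ to her worst.
Draw $\xi_i$ uniformly from $[0,1]$. Set $g_i^0=s$ if $\xi_i\in J_{is}$, and
$g_i^0=\emptyset$ if there is no such $s$. Put $h=\varepsilon/(8t)$ and
\[
f'_{is}=\frac1h\,\mathrm{length}\big(J_{is}\cap[\xi_i-h,\xi_i]\big).
\]
Then $f'_{is}\leq t/(hn)$ and $\mathbb{E}f'_{is}\leq(1-1/t)f_{is}$, and
$f'_{is}>0$ implies $sR_ig_i^0$. Row $i$ sums to one if
$g_i^0\neq\emptyset$ and $\xi_i\geq h$. The rows are independent. By
Hoeffding's inequality, w.h.p.\ every column sums to at most $1-1/(2t)$, and at
most $2hn$ students have $\xi_i<h$. Condition on draws with all these
properties.

Suppose that the number of released students reaches $\varepsilon n$. Let $Z$
be the set released before the repetition in which this first happens, and let
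$B$ be the set released up to and including it. Then
$|Z|<\varepsilon n\leq|B|$. Let $\Gamma$ be the union of the neighborhoods that
the released sets had when they were released, so $|\Gamma|<|B|$. Define a
pattern by
\[
D_s=D_s(g^0)\cup Z,\qquad
F_s=\begin{cases}\{i\in B\mid sR_ig_i^0\}&\text{if }s\notin\Gamma,\\
\emptyset&\text{if }s\in\Gamma.\end{cases}
\]
If $i\in F_s$, then $i$ was not joined to $s$ when she was released. At that
time $g_i=g_i^0$ and $D_s(g)\subseteq D_s$. Hence $D_s$ blocks $F_s$ at every
school, and $|D_s|\leq(x+\varepsilon)n$. On the other hand,
\[
\sum_{i\in B}\sum_{s\notin\Gamma}f'_{is}
\geq|B|-2hn-\Big(1-\frac1{2t}\Big)|\Gamma|\geq\frac{\varepsilon n}{4t}.
\]
Every positive term has $i\in F_s$ and is at most $t/(hn)$. Therefore
$\sum_s|F_s|\geq\varepsilon hn^2/(4t^2)$. The pattern is determined by
$(Z,B,\Gamma)$, which has at most $8^n$ values. Lemma 2 excludes this w.h.p.

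Thus, w.h.p., all but $\varepsilon n$ students keep their guarantees, and later
steps only benefit them. The final matching is stable, has no stable
improvement cycle, and satisfies $|D_s(\mu)|\leq(x+\varepsilon)n$ for every
$s$. By Lemma 3, its loss is w.h.p.\ at most $\varepsilon$. Since $\varepsilon$
can be arbitrarily small, both conclusions follow. Finally, if $\kappa<\pi$,
then $\limsup_n\kappa_n(t)+1/t<\pi$ for all large $t$. \textbf{Q.E.D.}

\end{document}
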